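# Optimal Competitive Ratios in Online Convex Optimization for Parametrizable Objective Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many online problems the objective is a mixture of a few known convex functions, and only the weights change. We determine what this structure is worth, with and without predictions, when the player also pays for the distance it moves. For any fixed number $m\ge2$ of nonnegative components with condition number $\kappa$, the best dimension-free competitive ratio is $\kappa^{(1+o(1))/(2\log^*\kappa)}$, where $\log^*$ is the iterated logarithm. This grows more slowly than every power of $\kappa$, whereas unstructured objectives force a ratio of $\Omega(\kappa^{1/3})$. It also grows faster than every power of $\log\kappa$, even when a single scalar parameter varies. For Lipschitz components, horizon $T$ and exact predictions of the next $w$ parameters, the best ratio is the smaller of $T^{(1+o(1))/\log^*T}$ and $\sqrt{T/w}$, up to constant factors.

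## I. Introduction

Online convex optimization (OCO) models decisions that are revised as conditions change, such as provisioning a data center [3] or rebalancing a portfolio. A player starts at a point $x_0$ of a closed convex set $\mathcal X\subseteq\mathbb R^n$. In each round $t=1,\dots,T$ it picks $x_t\in\mathcal X$ and suffers a convex loss $f_t(x_t)$.

A *path* is a sequence $u=(u_0,\dots,u_T)$ in $\mathcal X$ with $u_0=x_0$. Dynamic regret bounds compare the player's loss with that of a path, and they grow with its Euclidean length [2],

$$\mathcal P(u):=\sum_{t=1}^T\|u_t-u_{t-1}\|.$$

When changes are costly, as in much of the work on predictions [4], [5], the player also pays for moving. We then set

$$\mathbf{Cost}(u):=\sum_{t=1}^T f_t(u_t)+\mathcal P(u),\qquad \mathbf{OPT}:=\min_u\mathbf{Cost}(u).$$

An algorithm is *$\rho$-competitive* if its cost is at most $\rho\cdot\mathbf{OPT}$ on every input.

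For general nonnegative losses, the best ratio is polynomial in the dimension, even if $f_t$ is known when $x_t$ is chosen. Friedman and Linial [6] proved a lower bound of $\sqrt n$. Linear upper bounds appear in [7], [8], and a linear lower bound in [9]. Curvature removes the dimension but leaves another polynomial. For losses with condition number $\kappa$, Argue, Gupta and Guruganesh [10] give an $O(\sqrt\kappa)$ ratio and prove that $\Omega(\kappa^{1/3})$ is necessary. See [11] for recent results under quadratic growth.

Ravier and Tarokh [1] pointed out that losses often have a known form $f_t(x)=f(x,\theta_t)$, so that only the parameter $\theta_t$ has to be predicted. They bound the dynamic regret of a predictive gradient method by the path length of the minimizers and the accumulated prediction error. Their first example is the following class, whose components we take to be nonnegative.

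**Definition 1.** Let $g_1,\dots,g_m$ be known nonnegative convex functions on $\mathcal X$, and let $\Delta^m$ be the probability simplex in $\mathbb R^m$. A *functional time series* has losses

$$f(x,\theta_t)=\sum_{i=1}^m\theta_t^i\,g_i(x),\qquad\theta_t\in\Delta^m.$$

We call $(\mathcal X,x_0,g_1,\dots,g_m)$ an *instance*.

**Example 1.** A system that switches among $m$ known operating regimes is a functional time series in which every $\theta_t$ is a vertex of the simplex.

**Example 2.** Consider a Markowitz portfolio [14] with fixed mean returns $\mu$, fixed covariance $\Sigma$ and changing risk tolerance. It mixes two components: the risk $x^{\top}\Sigma x$ and the forgone return $\max_j\mu_j-\mu^{\top}x$.

In [1] the parametric form serves to turn parameter errors into gradient errors. We ask how much the form itself is worth, and how much predictions add to it. The loss depends on $x$ through only $m$ numbers, so one might hope for a ratio that depends only on $m$. On the other hand, a long sequence of parameters can encode a great deal, so the form might not help at all. Neither guess is correct. Our results are as follows.

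- For every fixed $m\ge2$, the optimal dimension-free ratio is $\kappa^{(1+o(1))/(2\log^*\kappa)}$, whatever the length of the prediction window (Theorem 1). The upper and lower bounds agree in the leading constant of the exponent.
- Without curvature, we determine the ratio for every prediction window (Theorem 2). Exact predictions do not improve the leading term of the exponent until they cover $T^{1-o(1)}$ rounds.
- For fixed $m$, every smooth and strongly convex instance contains $O(\log^3\kappa)$ points that can imitate *every* path, losing a factor of $\kappa^{o(1)}$ in each component loss and in length (Theorem 3).

The closest earlier work is by Bubeck and Rabani [12], who study metrical task systems with $m$ distinct requests on finite hierarchically separated trees. They characterize the ratio on trees with one and two levels. They also show that six set requests force a randomized ratio logarithmic in the number of points as the depth grows. We use three of their ideas: discarding isomorphic subtrees, grading two cost vectors exponentially, and treating a repeated sequence of requests as a single request at the next level. Our problem comes with no tree, and the player may average between states. Our contributions are a reduction that builds a small tree inside an arbitrary convex domain, a Euclidean construction that withstands averaging, and matching bounds in terms of conditioning, horizon and predictions.

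Section II gives the model and assumptions, and Section III states the main results. Section IV presents the algorithm, Section V the hard instances, and Section VI concludes. The theorems are proved in the Appendix.

## II. Preliminaries

### A. Predictions and Competitive Ratios

The algorithm knows the instance. It has *window* $w\ge1$ if it sees the parameters up to $\theta_{t+w-1}$ before choosing $x_t$. Window one thus means a perfect prediction of the coming loss. Parameter sequences are fixed in advance, and randomized algorithms are judged by their expected cost.

We write $B(c,R)$ for a closed ball and $\Pi_Z$ for Euclidean projection onto $Z$. Let $\tau_0=1$ and $\tau_{k+1}=2^{\tau_k}$, and define

$$\log^*x:=\min\{k:\tau_k\ge x\}.$$

### B. Theoretical Assumptions

We work under either of two assumptions.

**Assumption 1.** Each $g_i:\mathbb R^n\to[0,\infty)$ is $L$-smooth and $\lambda$-strongly convex. We write $\kappa=L/\lambda$.

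**Assumption 2.** Each $g_i:\mathcal X\to[0,\infty)$ is convex and $1$-Lipschitz.

Let $\mathbf{CR}_{m,w}(\kappa)$ be the infimum of all $\rho$ such that every instance satisfying Assumption 1, in every dimension, has an algorithm with window $w$ that is $\rho$-competitive on sequences of every length. Define $\mathbf{CR}^{\rm Lip}_{m,w}(T)$ in the same way under Assumption 2, for sequences of length at most a known $T$.

We need two elementary facts. Under Assumption 1, let $c_i$ be the minimizer of $g_i$ on $\mathcal X$.

**Lemma 1.** *Under Assumption 1, $\sqrt{g_i}$ is $\sqrt{L/2}$-Lipschitz, and $\sqrt{g_i(x)}\ge\sqrt{\lambda/2}\,\|x-c_i\|$ for $x\in\mathcal X$. Consequently, for $x\in\mathcal X$,*

$$\|y-x\|\le\kappa^{-1/2}\|x-c_i\|\quad\Longrightarrow\quad g_i(y)\le4g_i(x).\tag{1}$$

*Proof.* Smoothness gives $0\le g_i(x-\nabla g_i(x)/L)\le g_i(x)-\|\nabla g_i(x)\|^2/(2L)$. Hence $\|\nabla\sqrt{g_i+\varepsilon}\|\le\sqrt{L/2}$ for every $\varepsilon>0$, and the first claim follows as $\varepsilon\to0$. Strong convexity and the optimality of $c_i$ give $g_i(x)\ge g_i(c_i)+\frac\lambda2\|x-c_i\|^2$ on $\mathcal X$, which proves the second. Together they imply (1). ∎

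**Lemma 2.** *Under Assumption 2, for all $D,\varepsilon>0$ there are functions $\tilde g_i$ satisfying Assumption 1 with $\kappa=1+D^2/\varepsilon^2$, such that $\tilde g_i\ge g_i$ on $\mathcal X$ and $\tilde g_i\le g_i+\varepsilon$ on $\mathcal X\cap B(x_0,D)$.*

*Proof.* Set

$$\tilde g_i(x)=\min_{y\in\mathcal X}\Big\{g_i(y)+\frac{\|x-y\|^2}{2\varepsilon}\Big\}+\frac\varepsilon2+\frac{\varepsilon\|x-x_0\|^2}{2D^2}.$$

The first term is a Moreau envelope, so it is convex and $1/\varepsilon$-smooth [15, Ch. 12]. It is nonnegative, and on $\mathcal X$ it lies between $g_i-\varepsilon/2$ and $g_i$ because $g_i$ is $1$-Lipschitz. Take $\lambda=\varepsilon/D^2$ and $L=1/\varepsilon+\lambda$. ∎

## III. Theoretical Results for Prediction with Movement Costs

**Theorem 1.** *Fix $m\ge2$. As $\kappa\to\infty$, uniformly in $w\ge1$,*

$$\mathbf{CR}_{m,w}(\kappa)=\kappa^{\frac{1+o(1)}{2\log^*\kappa}}.$$

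*The upper bound is attained by a deterministic algorithm with window one. The lower bound holds for randomized algorithms, even if they are allowed an additive constant that depends on the instance.*

**Theorem 2.** *Fix $m\ge2$. There are absolute constants $C_1,C_2>0$ and numbers $\varepsilon_T\to0$ such that, for $T\ge2$ and $1\le w\le T$,*

$$C_1\min\Big\{T^{\frac{1-\varepsilon_T}{\log^*T}},\sqrt{T/w}\Big\}\le\mathbf{CR}^{\rm Lip}_{m,w}(T)\le C_2\min\Big\{T^{\frac{1+\varepsilon_T}{\log^*T}},\sqrt{T/w}\Big\}.$$

We explain where the exponent comes from and leave the details to the Appendix. By (1), the distances that matter near a given point span a factor of about $\sqrt\kappa$. Divide this range into $h$ scales. Rounding distances to these scales costs a factor of $\kappa^{1/(2h)}$. At the finest scale, a location is described by $m$ rounded loss values. At each coarser scale, it is described by the set of finer descriptions available nearby. The number of descriptions is therefore a tower of height about $h$, and the best choice is $h\approx\log^*\kappa$. The lower bound shows that an adversary can use the whole tower.

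The improvement over unstructured losses does not require large $h$. Taking $h=2$ in Theorem 3 below gives the ratio $O_m(\kappa^{1/4}\log\kappa)$, which already grows more slowly than the $\Omega(\kappa^{1/3})$ bound of [10]. Likewise, Theorem 2 replaces the $\Omega(\sqrt T)$ bound that the hypercube construction of [6] gives for unstructured Lipschitz losses by $T^{o(1)}$.

The guarantees extend to the order of play in [1], where $\theta_t$ is revealed after $x_t$ is chosen.

**Corollary 1.** *Let $\rho$ be the ratio of the window-one algorithm in Theorem 1 or 2.*

1. *If the $g_i$ are $G$-Lipschitz on $\mathcal X$, there is a $(1+G)\rho$-competitive algorithm that uses no predictions.*
2. *Suppose $g_i\le\bar g$ on $\mathcal X$, and an estimate $\hat\theta_t\in\Delta^m$ is available before round $t$. Then there is an algorithm with*
$$\mathbf{Cost}\le\rho\cdot\mathbf{OPT}+(\rho+1)\,\bar g\sum_{t=1}^T\|\theta_t-\hat\theta_t\|_1.$$

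*Proof.* For the first claim, play each point one round late and use $f(x_{t-1},\theta_t)\le f(x_t,\theta_t)+G\|x_t-x_{t-1}\|$. For the second, run the algorithm on the estimates. Replacing $\theta$ by $\hat\theta$ changes the cost of any path by at most $\bar g\sum_t\|\theta_t-\hat\theta_t\|_1$. Apply this to the algorithm's path and to an optimal path. ∎

Under Assumption 2, a player with no predictions and a player who knows the next $T^{1-2/\log^*T}$ parameters therefore both have optimal ratio $T^{(1+o(1))/\log^*T}$.

## IV. PARC: Pattern Reduction and Chasing

Let Assumption 1 hold. Before seeing any parameter, our algorithm reduces $\mathcal X$ to a finite set $S$. It then runs a general chasing algorithm in the affine hull of $S$.

Fix an integer depth $h\ge1$ and put

$$K=\big\lceil(17\sqrt\kappa)^{1/h}\big\rceil\ge2,\qquad M_0=(2h)^m,\qquad M_{j+1}=2^{M_j}.$$

The *centers* are $c_0:=x_0$ and the minimizers $c_1,\dots,c_m$. A radius $R\in\{2^k:k\in\mathbb Z\}$ is *active* if the distance between some two centers lies in $[R/(8\sqrt\kappa),\,8\sqrt\kappa R]$.

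Fix a center $c$ and an active radius $R$. Define scales and thresholds by

$$\ell_j=RK^{j-h}\quad(0\le j\le h),\qquad H_i=\Big(\sqrt{g_i(c)}+R\sqrt{L/2}\Big)^2.$$

A *pattern of level $0$* is a vector $\nu\in\{0,\dots,2h-1\}^m$. Its region is

$$Z(\nu)=\{x\in\mathcal X:\ g_i(x)\le H_iK^{-\nu_i}\text{ for all }i\}.$$

A *pattern of level $j\ge1$* is a set $A$ of patterns of level $j-1$. Its region is

$$Z(A)=\{x\in\mathcal X:\ \operatorname{dist}(x,Z(A'))\le\ell_j\text{ for all }A'\in A\},$$

where the distance to the empty set is infinite. There are $M_j$ patterns of level $j$, and all regions are closed and convex.

In the *pattern tree* of $(c,R)$, a node of level $j$ carries a pattern $A$ of level $j$ and a point $y\in Z(A)$. The root has level $h$ and point $c$. Its pattern consists of all patterns $A'$ of level $h-1$ with $\operatorname{dist}(c,Z(A'))\le R$. A node $(A,y)$ of positive level has one child $(A',\Pi_{Z(A')}(y))$ for each $A'\in A$. Let $S(c,R)$ be the set of points at the nodes of level $0$.

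For the online stage we use the following result of Sellke [7, Theorems 1.1 and 4.1].

**Lemma 3.** *In an $N$-dimensional Euclidean space, there is a deterministic algorithm with window one whose cost is at most $(N+1)\mathbf{OPT}$ on every sequence of finite nonnegative convex losses.*

> **Algorithm 1: Pattern Reduction and Chasing (PARC)**
>
> **Input:** an instance and a depth $h$.
>
> Let $S$ be the union of the set of centers and the sets $S(c,R)$, over all centers $c$ and active radii $R$. Start the algorithm of Lemma 3 at $y_0=x_0$ in the affine hull of $S$.
>
> **For** $t=1,2,\dots$
> 1. Receive $\theta_t$ and set $F_t(y)=\min_{x\in\operatorname{conv}S}\{f(x,\theta_t)+2\|x-y\|\}$.
> 2. Pass $F_t$ to the algorithm of Lemma 3 and receive $y_t$.
> 3. Play a point $x_t$ attaining the minimum in $F_t(y_t)$.

**Theorem 3.** *Let Assumption 1 hold. The set $S$ satisfies*

$$|S|\le(m+1)^3(7+\log_2\kappa)\,M_0M_1\cdots M_{h-1}.$$

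*For every path $u$ in $\mathcal X$, of any length, there is a path $v$ in $S$ with*

$$g_i(v_t)\le4K\,g_i(u_t)\ \text{ for all }i,t,\qquad\mathcal P(v)\le(4hK+61)\,\mathcal P(u).\tag{2}$$

*Algorithm 1 is $(4hK+61)|S|$-competitive.*

Since (2) controls each component separately, the same proof gives the same ratio for the worst-case losses $\sup_{\theta\in\Theta_t}f(x,\theta)$ over nonempty confidence sets $\Theta_t\subseteq\Delta^m$. A robust formulation of this kind was suggested in [1].

## V. Hard Instances with a Scalar Parameter

We build a hierarchy of registers, each $K$ times more expensive to move than the one below it. A small register holds an address and a bit, and a linear constraint copies that bit to that address in the next register. The two losses act only on the bottom of the hierarchy. The symbols $h$ and $K$ are defined afresh in this section.

### A. Registers

Fix an integer $d\ge4$. Starting from $d$, apply the map $k\mapsto\lceil\log_2k\rceil+1$ until it reaches $3$, and list the values as $3=d_0<d_1<\dots<d_h=d$. Put

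$$Q=(d_0d_1\cdots d_{h-1})^2,\qquad K=\lceil Q\sqrt d\,\rceil.$$

A *symbol of level $j$* is a pair $(i,b)\in\{1,\dots,d_j\}\times\{0,1\}$, read as "set bit $i$ of register $j$ to $b$." Since $2d_{j+1}\le2^{d_j}$, we can fix an injective map $\operatorname{code}_j$ from the symbols of level $j+1$ to $\{0,1\}^{d_j}$. Number the six symbols of level $0$ by $a(i,0)=i$ and $a(i,1)=7-i$.

The domain $\mathcal X$ consists of the points

$$x=(K^{-1}p,\ z^0,\ Kz^1,\ \dots,\ K^hz^h),\qquad p\in\Delta^6,\quad z^j\in[0,1]^{d_j},$$

that satisfy

$$|z^0_i-b|\le1-p_{a(i,b)}\qquad\text{for all symbols }(i,b)\text{ of level }0,\tag{3}$$

$$|z^{j+1}_i-b|\le\|z^j-\operatorname{code}_j(i,b)\|_1\qquad\text{for all symbols }(i,b)\text{ of level }j+1\le h.\tag{4}$$

On the unit cubes, both sides of these inequalities are affine, so $\mathcal X$ is a polytope. Its diameter is at most $3K^h\sqrt d$. It is nonempty by the proof of Lemma 6, and we let $x_0$ be any of its points.

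For an integer $q\ge2$, which will slow the sequence down, define

$$g_1(x)=\frac1{qK}\sum_{e=1}^6K^{e-6}p_e,\qquad g_2(x)=\frac1{qK}\sum_{e=1}^6K^{1-e}p_e.$$

These linear functions are nonnegative on $\mathcal X$, and their gradients in $x$ have norm at most $2/q\le1$. Thus Assumption 2 holds.

### B. Words

A *word* is a finite sequence of parameters. For a symbol $(i,b)$ of level $0$ with number $a$, the word $W^0_{i,b}$ repeats

$$\theta=\frac{(K^{6-a},\,K^{a-1})}{K^{6-a}+K^{a-1}}$$

for $q(K^{6-a}+K^{a-1})$ rounds. The length of this word times $f(x,\theta)$ equals

$$\frac1K\sum_{e=1}^6\big(K^{e-a}+K^{a-e}\big)p_e.\tag{5}$$

This quantity is at least $1-p_a$, and it equals $2/K$ when $p_a=1$.

For a symbol $(i,b)$ of level $j+1$ with code $\beta$, the word $W^{j+1}_{i,b}$ consists of $Kd_j$ repetitions of the *cycle*

$$W^j_{1,\beta_1}\,W^j_{2,\beta_2}\cdots W^j_{d_j,\beta_{d_j}}.$$

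By our numbering, the length of $W^0_{i,b}$ does not depend on $b$. Hence all words of any given positive level have the same length. At level $h$ this length is $q\Lambda$, where

$$\Lambda=\tfrac13QK^h(1+K+\dots+K^5)\le QK^{h+5}.\tag{6}$$

An *epoch* with bits $\sigma\in\{0,1\}^d$ consists of two copies of $W^h_{1,\sigma_1}$, then two copies of $W^h_{2,\sigma_2}$, and so on up to coordinate $d$. It lasts $2dq\Lambda$ rounds.

### C. The Lower Bound

**Theorem 4.** *As $d\to\infty$, we have $\log\Lambda\le(\frac12+o(1))\log^*d\cdot\log d$. For all $d\ge4$ and $w\ge1$, the following hold with $m=2$.*

1. *Some instance satisfying Assumption 2 forces every algorithm with window $w$ to have ratio at least $\sqrt d/36$ on sequences of length at most $4d\max\{\Lambda,w\}$.*
2. *Some instance satisfying Assumption 1 with $\kappa=1+(12d\Lambda)^2$ forces every algorithm with window $w$ to have ratio at least $\sqrt d/40$, even if an additive constant is allowed.*

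The hierarchy is needed because the simplex has few vertices. If the parameter set is curved, no subpolynomial guarantee is possible.

**Example 3.** There are $1$-Lipschitz nonnegative objectives, linear in $x$ and affine in a parameter from the unit disc of $\mathbb R^2$, that force ratio $\Omega(T^{1/10})$ with window one. The construction is in Appendix E.

## VI. Conclusion

We have determined the optimal dimension-free competitive ratio for functional time series, up to a factor of $1+o(1)$ in the exponent. A known form with a fixed number of components removes the polynomial dependence on the condition number and on the horizon. The ratio that remains is subpolynomial but not polylogarithmic, and in the Lipschitz case only predictions covering $T^{1-o(1)}$ rounds improve its exponent.

Several questions remain. Algorithm 1 solves convex programs exactly, and its constants grow quickly with $m$ and $h$. We do not know whether a method with one gradient step per round can have a subpolynomial ratio. The optimal exponents for curved parameter sets are also open, as is the ratio for special families such as Example 2.

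## Appendix

Theorems 1 and 2 are deduced from Theorems 3 and 4, whose proofs do not depend on them.

### A. Proof of Theorem 1

*Upper bound.* Let $k=\log^*\kappa$, $a=\log^*((2k)^m)$ and $h=k-a-1$. For fixed $m$ we have $a=o(k)$, so $h=(1-o(1))k$. Since $M_0\le\tau_a$,

$$M_{h-1}\le\tau_{k-2}<\log_2\kappa.$$

Each $M_j$ is even, so $M_j^2\le2^{M_j}=M_{j+1}$. Induction then gives $M_0\cdots M_{h-1}\le M_{h-1}^2$. By Theorem 3, $|S|=O_m(\log^3\kappa)$. As $K\le34\kappa^{1/(2h)}$, Algorithm 1 has ratio

$$O_m\big(h\,\kappa^{1/(2h)}\log^3\kappa\big)=\kappa^{(1+o(1))/(2\log^*\kappa)}.$$

*Lower bound.* Fix $\varepsilon\in(0,1)$ and put $d=\lfloor\kappa^{(1-\varepsilon)/\log^*\kappa}\rfloor$, which tends to infinity with $\kappa$. By Theorem 4,

$$\log\big(1+(12d\Lambda)^2\big)\le(1+o(1))\log^*d\cdot\log d\le\log\kappa$$

for large $\kappa$. The instance in part 2 of that theorem is therefore admissible, and it forces ratio $\sqrt d/40$ for any given $w$. Since $\varepsilon$ is arbitrary, the bound follows. For $m>2$, duplicate a component. ∎

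### B. Proof of Theorem 2

*Lower bound.* Fix $\varepsilon\in(0,1)$. By the estimate of $\Lambda$ in Theorem 4, for large $T$ every integer $4\le d\le T^{2(1-\varepsilon)/\log^*T}$ satisfies $4d\Lambda\le T$. Apply part 1 of that theorem with

$$d=\Big\lfloor\min\Big\{T^{2(1-\varepsilon)/\log^*T},\ \frac T{4w}\Big\}\Big\rfloor.$$

If $d<4$, the trivial lower bound of one suffices. Finally, let $\varepsilon$ tend to zero slowly with $T$.

*Doubling.* Both upper bounds use the following standard step. Suppose that for each $r>0$, a deterministic window-one algorithm $\mathcal A_r$ pays at most $\Gamma r$ on every prefix whose optimum is at most $r$. Stay at $x_0$, at no cost, while the optimum of the current prefix is zero. After that, play the point of $\mathcal A_r$, simulated from the first round, where $r$ is the least power of two (with integer exponent) that is at least the current optimum.

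Route every switch between algorithms through $x_0$. Each value of $r$ that is used then accounts for at most $2\Gamma r$: the cost of $\mathcal A_r$ up to its last use, plus the return to $x_0$. The largest $r$ is less than $2\,\mathbf{OPT}$, so the total cost is at most $8\Gamma\cdot\mathbf{OPT}$. The argument is unchanged if rounds are revealed and processed in blocks.

*First upper bound.* Apply Lemma 2 with $D=r$ and $\varepsilon=r/T$, so that $\kappa=1+T^2$. Let $\mathcal A_r$ be the algorithm of Theorem 1 for the functions $\tilde g_i$, and let $\rho$ be its ratio bound. A path of cost at most $r$ stays in $B(x_0,r)$, so its cost for the $\tilde g_i$ is at most $2r$. Since $\tilde g_i\ge g_i$, we may take $\Gamma=2\rho$. As $\log^*(1+T^2)=\log^*T+O(1)$, this is $T^{(1+o(1))/\log^*T}$.

*Second upper bound.* This is a standard proximal argument and does not use the parametric form. Divide time into at most $N=\lceil T/w\rceil$ blocks of at most $w$ rounds. Each block is known at its first round. For $y\in\mathcal X$, let $\Phi_k(y)$ be the least loss plus length of a route that starts at $y$, serves block $k$, and returns to $y$. This function is convex and continuous.

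Starting from $y_0=x_0$, the algorithm $\mathcal A_r$ computes

$$y_k=\operatorname*{argmin}_{y\in\mathcal X\cap B(x_0,r)}\Big\{\Phi_k(y)+\frac{\|y-y_{k-1}\|^2}{2\eta}\Big\},\qquad\eta=\frac{2r}{\sqrt N},$$

and serves block $k$ along an optimal route for $\Phi_k(y_k)$. Its cost is at most $\sum_k(\Phi_k(y_k)+\|y_k-y_{k-1}\|)$.

Take a path of cost at most $r$. Let $\bar u_k$ be its first point in block $k$, and let $\bar u_0=x_0$. Then $\bar u_k\in B(x_0,r)$, $\sum_k\Phi_k(\bar u_k)\le2r$ and $\sum_k\|\bar u_k-\bar u_{k-1}\|\le r$. Strong convexity of the proximal objective gives

$$\Phi_k(y_k)+\frac{\|y_k-y_{k-1}\|^2}{2\eta}\le\Phi_k(\bar u_k)+\frac{\|\bar u_k-y_{k-1}\|^2-\|\bar u_k-y_k\|^2}{2\eta}.$$

All these points lie in $B(x_0,r)$, so

$$\|\bar u_k-y_{k-1}\|^2\le\|\bar u_{k-1}-y_{k-1}\|^2+4r\|\bar u_k-\bar u_{k-1}\|.$$

Sum over $k$ and use $s\le s^2/(2\eta)+\eta/2$. The cost of $\mathcal A_r$ is at most

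$$2r+\frac{2r^2}{\eta}+\frac{N\eta}2\le4r\sqrt N.$$

Doubling gives ratio $32\sqrt N=O(\sqrt{T/w})$. ∎

### C. Proof of Theorem 3

We first analyze a single pattern tree.

**Lemma 4.** *The set $S(c,R)$ lies in $\mathcal X\cap B(c,2R)$ and has at most $M_0\cdots M_{h-1}$ points. Let $u_1,\dots,u_k\in\mathcal X\cap B(c,R)$, and let $\nu(1),\dots,\nu(k)$ be patterns of level $0$ with $u_t\in Z(\nu(t))$. Then there are $v_1,\dots,v_k\in S(c,R)$ such that:*

1. *for each $t$ there is an index $s$ with $\|u_s-u_t\|\le\ell_0$ and $v_t\in Z(\nu(s))$;*
2. $\sum_{t=2}^k\|v_t-v_{t-1}\|\le4hK\sum_{t=2}^k\|u_t-u_{t-1}\|$.

*Proof.* A node of level $j\ge1$ has at most $M_{j-1}$ children, each within $\ell_j$ of it. Its descendants are therefore within $\ell_j+\dots+\ell_1\le2\ell_j$ of it. This proves the first sentence.

Let $L_t$ be the length of $u_1,\dots,u_t$, so that $L_1=0$. For $0\le j<h$, a *block of level $j$* is a maximal interval of indices on which $\lfloor L_t/\ell_j\rfloor$ is constant. The blocks are nested because $K$ is an integer. Any two points in a block of level $j$ are within $\ell_j$ of each other.

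Give a block of level $0$ the pattern $\nu(s)$, where $s$ is its first index. Give a block of level $j\ge1$ the set of patterns of its sub-blocks of level $j-1$.

We claim that the first point of every block lies in the region of that block's pattern. At level $0$ this is the hypothesis. At level $j\ge1$, the first point is within $\ell_j$ of the first point of each sub-block, so the claim follows by induction. In particular, since all $u_t$ lie in $B(c,R)$, the pattern of every block of level $h-1$ belongs to the root's pattern.

The patterns of the blocks containing $t$, read from level $h-1$ downward, therefore select a node of level $0$. Let $v_t$ be its point. Property 1 holds with $s$ the first index of the level-$0$ block containing $t$.

If $t-1$ and $t$ share a block of level $0$, then $v_t=v_{t-1}$. Otherwise let $j\le h-1$ be the highest level at which their blocks differ. Their nodes have a common ancestor of level $j+1$, so

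$$\|v_t-v_{t-1}\|\le4\ell_{j+1}=4K\ell_j.$$

For each $j$ this happens at most $L_k/\ell_j$ times, since $\lfloor L_t/\ell_j\rfloor$ starts at zero and increases each time. Summing over the $h$ levels proves property 2. ∎

*Size of $S$.* Each pair of centers makes at most $2\log_2(8\sqrt\kappa)+1=7+\log_2\kappa$ radii active. There are $m+1$ centers and $\binom{m+1}2$ pairs, so Lemma 4 gives the stated bound.

*Phases.* Given a path $u$, divide the times $0,\dots,T$ into phases. A phase that starts at time $t_0$ has radius

$$r=\min_{0\le i\le m}\|u_{t_0}-c_i\|,$$

and it continues for as long as $\|u_t-u_{t_0}\|\le r/2$. Let $c$ be a center nearest to $u_{t_0}$.

If $r=0$, set $v_t=u_t=c$ throughout the phase. This applies to the first phase, so $v_0=x_0$. If $r>0$, let $R$ be the power of two in $[2r,4r)$. Throughout the phase,

$$\|u_t-c\|\le R,\qquad\|u_t-c_i\|\ge r/2\ge R/8\quad\text{for all }i.\tag{7}$$

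*Case 1: $R$ is not active.* Set $v_t=c$, and fix $i\ge1$. If $\|c-c_i\|>8\sqrt\kappa R$, then $\|u_t-c_i\|\ge\sqrt\kappa R\ge\sqrt\kappa\|u_t-c\|$, and (1) gives $g_i(c)\le4g_i(u_t)$. Otherwise $\|c-c_i\|<R/(8\sqrt\kappa)$. Lemma 1, the minimality of $c_i$ and (7) then give

$$\sqrt{g_i(c)}\le\sqrt{g_i(c_i)}+\sqrt{\lambda/2}\,\frac R8\le2\sqrt{g_i(u_t)}.$$

In both situations $g_i(v_t)\le4g_i(u_t)$.

*Case 2: $R$ is active.* By Lemma 1 and (7),

$$\sqrt{g_i(u_t)}\le\sqrt{H_i}\le\sqrt{g_i(u_t)}+2R\sqrt{L/2}\le(1+16\sqrt\kappa)\sqrt{g_i(u_t)}\le K^h\sqrt{g_i(u_t)}.$$

Thus $H_iK^{-2h}\le g_i(u_t)\le H_i$, and there is a pattern $\nu(t)$ of level $0$ with

$$g_i(u_t)\le H_iK^{-\nu_i(t)}\le Kg_i(u_t)\quad\text{for all }i.$$

Apply Lemma 4 to the phase with these patterns to obtain the points $v_t$. For the index $s$ in property 1,

$$\|u_s-u_t\|\le RK^{-h}\le\frac R{17\sqrt\kappa}\le\kappa^{-1/2}\|u_t-c_i\|.$$

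By (1), $g_i(v_t)\le Kg_i(u_s)\le4Kg_i(u_t)$. This proves the first half of (2).

*Length of $v$.* By Lemma 4, the steps inside phases contribute at most $4hK\,\mathcal P(u)$. In every phase we also have $\|v_t-u_t\|\le12r$. This is trivial when $r=0$, and otherwise $\|v_t-u_t\|\le3R$.

Consider consecutive phases that start at $t_0$ and $t_1$ and have radii $r$ and $r'$. Let $D$ be the length of $u$ from $t_0$ to $t_1$. The first phase ended because $\|u_{t_1}-u_{t_0}\|>r/2$, so $r\le2D$. Also $r'\le r+D\le3D$. Therefore

$$\|v_{t_1}-v_{t_1-1}\|\le12r'+D+12r\le61D.$$

These lengths $D$ sum to at most $\mathcal P(u)$, which proves the second half of (2).

*The online stage.* Each $F_t$ is finite, nonnegative and convex. By the triangle inequality,

$$\|x_t-x_{t-1}\|\le\|x_t-y_t\|+\|y_t-y_{t-1}\|+\|y_{t-1}-x_{t-1}\|.$$

Since $y_0=x_0$, it follows that

$$\mathbf{Cost}(x)\le\sum_t\big(F_t(y_t)+\|y_t-y_{t-1}\|\big).$$

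The affine hull of $S$ has dimension at most $|S|-1$, and $F_t\le f(\cdot,\theta_t)$ on $S$. By Lemma 3, the right side is at most $|S|\,\mathbf{Cost}(v)$ for every path $v$ in $S$. Applying (2) to an optimal path $u$ gives $\mathbf{Cost}(v)\le(4hK+61)\,\mathbf{OPT}$. ∎

### D. Proof of Theorem 4

*Size of the construction.* If $k\le4\tau_{j+1}$, then $\lceil\log_2k\rceil+1\le\tau_j+3\le4\tau_j$. The sequence defining the $d_j$ therefore reaches a value of at most $4$ within $\log^*d$ steps, so $h\le\log^*d+1$. It follows that

$$Q\le(\log_2d+2)^{2h}=d^{o(1)},\qquad K=d^{1/2+o(1)}.$$

The estimate of $\log\Lambda$ now follows from (6).

For a path and an interval $I$ of rounds, let $C(I)$ be the loss incurred in $I$ plus the length of the steps with both endpoints in $I$. The next lemma says that a word can be served cheaply only by nearly obeying its symbol at some time.

**Lemma 5.** *If $I$ carries the word $W^j_{i,b}$, then every path in $\mathcal X$ satisfies*

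$$C(I)\ge K^j\min_{t\in I}|z^j_i(t)-b|.$$

*Proof.* For $j=0$, (5) shows that the loss in $I$ is at least $\min_{t\in I}(1-p_{a(i,b)}(t))$. Now apply (3).

Assume the claim at level $j$. Consider one cycle $J=I_1\cup\dots\cup I_{d_j}$ of $W^{j+1}_{i,b}$, and let $\beta=\operatorname{code}_j(i,b)$. By induction there are times $t_k\in I_k$ with

$$\sum_k|z^j_k(t_k)-\beta_k|\le K^{-j}\sum_kC(I_k)\le K^{-j}C(J).$$

Fix any $t\in J$. The sum $\sum_k|z^j_k(t)-z^j_k(t_k)|$ is at most the $\ell_1$-length of the path of $z^j$ within $J$. That length is at most $\sqrt{d_j}\,K^{-j}C(J)$. Since $1+\sqrt{d_j}\le d_j$ for $d_j\ge3$, constraint (4) gives

$$|z^{j+1}_i(t)-b|\le\|z^j(t)-\beta\|_1\le d_jK^{-j}C(J).$$

Summing over the $Kd_j$ cycles proves the claim at level $j+1$. ∎

**Lemma 6.** *From any point of $\mathcal X$, every epoch can be served at cost at most $9K^h\sqrt d$.*

*Proof.* Each round lies in exactly one word of each level, whose symbol we call *current*. Set $z^h=\sigma$. For $j<h$, let $z^j$ be the code of the current symbol of level $j+1$. Let $p$ put all its mass on the current symbol of level $0$.

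If $(i,b)$ is the current symbol of level $j$, then $z^j_i=b$ by the definition of cycles and epochs. Its constraint thus has left side zero. For every other symbol, the right side of (3) or (4) is at least one, because $p$ is a vertex and distinct codes differ in some bit. So these points lie in $\mathcal X$.

An epoch contains $N_j=2d\prod_{k=j}^{h-1}Kd_k^2$ words of level $j$. We bound the movement of each register separately, including the move into the first round.

- The top register moves once, at cost at most $K^h\sqrt d$.
- For $j<h$, register $j$ moves at most $N_{j+1}$ times, at cost at most $K^j\sqrt{d_j}$ each. As all $d_k\ge3$, the total is at most
$$2dQK^{h-1}\sum_{j<h}\frac{\sqrt{d_j}}{(d_0\cdots d_j)^2}\le2dQK^{h-1}\sum_{j\ge0}5^{-j-1}\le dQK^{h-1}.$$
- Each of the $N_0=2dQK^h$ words of level $0$ costs $2/K$ in loss, by (5), and at most $\sqrt2/K$ for moving $p$. The total is at most $7dQK^{h-1}$.

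Since $K\ge Q\sqrt d$, the sum is at most $9K^h\sqrt d$. ∎

The last step is the hypercube argument of [6], adapted to a prediction window. We state it in a form that also covers Example 3.

**Lemma 7.** *Consider nonnegative continuous convex losses on a compact convex domain in which $d$ of the coordinates form a vector $Uz$, with $U>0$ and $z\in[0,1]^d$. Suppose there are words $W_{i,b}$, all of the same length and at least $w$ rounds long, such that every path satisfies $C(I)\ge U\min_{t\in I}|z_i(t)-b|$ whenever $I$ carries $W_{i,b}$. Then for every algorithm with window $w$ and every $E\ge1$, some sequence of $E$ epochs built from these words forces expected cost at least $EUd/4$.*

*Proof.* Replacing a randomized algorithm's points by their expectations does not increase its expected cost, by Jensen's inequality [13]. We may therefore assume that the algorithm is deterministic.

The sequence consists of $Ed$ pairs of identical words. Let $i_k$ be the coordinate of pair $k$, and let $I_k$ be the interval of its first word. The second word is at least $w$ rounds long. Hence the algorithm's points up to the end of $I_k$ depend only on the bits $b_1,\dots,b_k$ of the first $k$ pairs.

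Set $t_0=0$. Given $b_1,\dots,b_{k-1}$ and $t_{k-1}$, choose $b_k$ so that $|z_{i_k}(t_{k-1})-b_k|\ge1/2$. Then let $t_k\in I_k$ minimize $|z_{i_k}(t)-b_k|$. We obtain

$$C(I_k)+\|x_{t_k}-x_{t_{k-1}}\|\ge U|z_{i_k}(t_k)-b_k|+U|z_{i_k}(t_k)-z_{i_k}(t_{k-1})|\ge\frac U2.$$

Summed over $k$, each of the two terms on the left is at most the algorithm's total cost. That cost is therefore at least $EUd/4$. ∎

*Part 1.* Take $q=\max\{2,\lceil w/\Lambda\rceil\}$, so that $w\le q\Lambda\le2\max\{\Lambda,w\}$. By Lemma 5, Lemma 7 applies with $U=K^h$. On some single epoch, of length $2dq\Lambda$, the algorithm pays at least $K^hd/4$. By Lemma 6, the optimum is at most $9K^h\sqrt d$.

*Part 2.* Apply Lemma 2 to the instance with $q=2$, using

$$D=3K^h\sqrt d,\qquad\varepsilon=\frac{K^h\sqrt d}{4d\Lambda}.$$

This gives functions $\tilde g_1,\tilde g_2$ with condition number $1+(12d\Lambda)^2$.

Now choose $q$ as in part 1 and use the components $(2/q)\tilde g_i$, which have the same condition number. On $\mathcal X$ they dominate the linear components for this $q$, and exceed them by at most $2\varepsilon/q$. The hypothesis of Lemma 7 therefore still holds. The cost per epoch in Lemma 6 grows by at most $(2\varepsilon/q)\cdot2dq\Lambda=K^h\sqrt d$.

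On some sequence of $E$ epochs, the algorithm thus pays at least $EK^hd/4$, while the optimum is at most $10EK^h\sqrt d$. Letting $E\to\infty$ removes any additive constant. ∎

### E. Proof of the Claim in Example 3

Let $d\ge4$, and index $2d$ equally spaced unit vectors $e_{i,b}\in\mathbb R^2$ by the pairs $(i,b)\in\{1,\dots,d\}\times\{0,1\}$. Let the domain consist of the points $x=(p/d,z)$ with $p\in\Delta^{2d}$, $z\in[0,1]^d$ and $|z_i-b|\le1-p_{i,b}$ for all $(i,b)$. For $\|\theta\|\le1$, define

$$f(x,\theta)=\frac1{2d^2}\sum_{i,b}p_{i,b}\big(1-\langle\theta,e_{i,b}\rangle\big).$$

This loss is nonnegative, and its gradient in $x$ has norm at most $\sqrt{2/d}\le1$.

Let $W_{i,b}$ repeat $\theta=e_{i,b}$ for $d^4$ rounds. Since $1-\cos(\pi/d)\ge2/d^2$, the loss on this word is at least

$$\min_t\big(1-p_{i,b}(t)\big)\ge\min_t|z_i(t)-b|.$$

By Lemma 7 with $U=1$, the algorithm pays at least $d/4$ on some epoch, which has length $T=2d^5$.

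A comparator keeps $z=\sigma$ and concentrates $p$ on the current symbol. It has zero loss and moves at most $\sqrt d+\sqrt2\le2\sqrt d$. The ratio is therefore at least $\sqrt d/8=\Omega(T^{1/10})$. ∎
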